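\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{array,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\orth}{\operatorname{orth}}

\begin{document}

\title{A Short Proof of Dual Uniqueness for Bayesian\\
ISAC Design under a Strict Power Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian Cram\'er--Rao bound (BCRB) minimization for integrated sensing and
communication (ISAC) can be carried out on a growing transmit subspace.
A progress guarantee for this approach was recently proved by Zhao
\emph{et al.} It applies to one or more single-antenna users with positive
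noise powers and positive signal-to-interference-plus-noise ratio (SINR)
targets. The information matrix must be positive definite on the feasible
set, and the targets must be achievable in the subspace with less than the
full power budget. The restricted semidefinite program then has exactly one
optimal dual solution. Moreover, if an exact restricted solve leaves a
positive full-space gap bound, adding the most violated direction strictly
lowers the optimal BCRB. In this paper, a shorter proof of both statements is
given under the same assumptions. A componentwise maximum shows that any two
optimal multiplier vectors are ordered. A projection identity passes this
order to the dual slacks. The duality gap at one strictly feasible point then
forces equality. No inverse-positivity theorem, eigenvalue analysis, or
auxiliary optimization problem is needed for uniqueness.
\end{abstract}

\begin{IEEEkeywords}
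Bayesian Cram\'er--Rao bound, dual uniqueness, integrated sensing and
communication, subspace optimization.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{ntegrated} sensing and communication (ISAC) uses one
transmitted signal to serve users and to probe targets. When the target
parameters have a known distribution, a natural design minimizes the Bayesian
Cram\'er--Rao bound (BCRB) subject to signal-to-interference-plus-noise ratio
(SINR) and power constraints~\cite{AY24,AY25}. In covariance form, this is a
semidefinite program (SDP) whose size grows with the array.

In~\cite{Source}, the SDP is solved on a small subspace, and its dual slacks
are used to choose a new direction. The main theorem of that work
\cite[Thm.~2]{Source} assumes a positive definite information matrix on the
feasible set and a strict communication-power margin. It shows that the
Schur, SINR, and power multipliers are jointly unique. It also shows that a
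violated direction strictly improves the BCRB after an exact solve. The
second statement follows quickly from the first, so the difficulty lies in
uniqueness.

Uniqueness of the SINR multipliers alone is known in related problems.
Minimum-power beamforming is treated in~\cite{HP10}. For a fixed and possibly
indefinite weighting matrix, Fan and Liu show that the dual optimum is the
greatest dual feasible vector~\cite[Prop.~1(a)]{FL25}. Fixing that matrix
amounts to fixing the Schur and power multipliers. Optimal solutions with
different power multipliers are therefore not compared by their result.

That comparison is made in the supplement of~\cite{Source}, which contains
the only earlier proof known to the author. The difference of two dual optima
is shown to satisfy a diagonally dominant linear system. A Neumann series
gives its sign. After normalization, an eigenvalue argument turns the
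difference into a dual optimum of a second problem, namely power
minimization. This contradicts the margin.

The present proof compares the two optima directly. They are shown to be
ordered, and ordered optima are shown to coincide.
Table~\ref{tab:compare} lists the steps that are replaced.

\begin{table}[!t]
\centering
\caption{Ingredients of the two uniqueness proofs.}
\label{tab:compare}
{\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\columnwidth}
>{\raggedright\arraybackslash}p{0.44\columnwidth}
>{\raggedright\arraybackslash}p{0.28\columnwidth}@{}}
\toprule
Task & Proof in~\cite{Source} & This paper\\
\midrule
Schur multiplier & complementarity & complementarity\\
Sign of the difference & diagonal dominance, Neumann series, case split
on the power multiplier & componentwise maximum\\
Sign of the slack differences & positive definiteness, inverse square-root
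congruence, eigenvalue argument & identity \eqref{eq:projection}\\
Final step & scalar complementarity, dual of the minimum-power problem
& gap identity at one point\\
\bottomrule
\end{tabular}}
\end{table}

The contributions are the following.
\begin{itemize}
\item Both parts of~\cite[Thm.~2]{Source} are proved under their original
assumptions. The only optimization theorem used is Lagrange duality under
Slater's condition.
\item The proof isolates the channel structure that is needed. The
desired-signal matrices must have rank one, while the interference matrices
may be arbitrary positive semidefinite (PSD) matrices.
\end{itemize}

The individual tools are not new. The maximum argument adapts the
greatest-element idea of~\cite{FL25} to two different power multipliers. It
has older counterparts in least-element theory~\cite{CV72} and power
control~\cite{Yates95}. The projection identity is a form of the Schur
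complement, or shorted operator~\cite{Anderson71}. Its projector is built from
the usual rank-one beam extraction~\cite{Liu20}. The identification of the
Schur multiplier, the gap bounds, and the passage from uniqueness to
improvement follow~\cite{Source}. What is new is the ordering argument for
joint uniqueness.

\emph{Notation.} Inequalities between vectors are componentwise, and
$\preceq$ is the semidefinite order. The positive part of $x$ is $[x]_+$.
The columns of $\orth(\bm A)$ form an orthonormal basis of $\range(\bm A)$.

The problem and its dual are set up in Section~\ref{sec:model}. The theorem
is stated and proved in Section~\ref{sec:main}. Its assumptions are examined
in Section~\ref{sec:scope}, and Section~\ref{sec:conclusion} concludes.

\section{Bayesian ISAC Model and Restricted Problem}\label{sec:model}

\subsection{Communication and Sensing Model}

An $N_t$-antenna transmitter with power budget $P>0$ serves $K\ge1$ users and
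senses $M\ge1$ targets. User $k$ has channel $\bm h_k\in\C^{N_t}$, noise power
$\sigma_k^2>0$, and SINR target $\gamma_k>0$. A design is a collection of
blocks $\bm Q_i\succeq\bm0$ indexed by $\mathcal I=\{1,\ldots,K,s\}$, where
$s$ labels probing. Their sum is $\bm Q$. User $k$ meets its target when the
margin
\begin{equation}\label{eq:margin}
 c_k=\sum_{i\in\mathcal I}\tr(\bm C_{k,i}\bm Q_i)-\gamma_k\sigma_k^2
\end{equation}
is nonnegative. Here $\bm C_{k,k}=\bm h_k\bm h_k^H$, and
$\bm C_{k,i}=-\gamma_k\bm h_k\bm h_k^H$ for $i\ne k$.

The Bayesian information matrix is the real symmetric $3M\times3M$ matrix
$\bm J(\bm Q)=\bm J_{\rm prior}+\mathcal J(\bm Q)$. The map $\mathcal J$ is
real-linear, and $\mathcal J^*$ is its adjoint for the trace inner product.
Its particular form in~\cite{Source} plays no role here. With
$\bm E=[\bm I_M,\bm0_{M\times2M}]$, the angle BCRB is
$\tr(\bm E\bm J(\bm Q)^{-1}\bm E^T)$.

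\begin{assumption}[Information regularity]\label{ass:regular}
$\bm J(\bm Q)\succ\bm0$ for every design with $\tr(\bm Q)\le P$ and
$c_k\ge0$ for all $k$.
\end{assumption}

\subsection{Restricted SDP and Its Dual}

Let $\bm U\in\C^{N_t\times q}$ have orthonormal columns, and restrict the
blocks to $\bm Q_i=\bm U\bar{\bm Q}_i\bm U^H$. With a real symmetric
$M\times M$ variable $\bm Z$, the restricted SDP is
\begin{equation}\label{eq:primal}
\begin{aligned}
 \underset{\bar{\bm Q}_i\succeq\bm0,\ \bm Z\succeq\bm0}{\text{minimize}}\quad
 &\tr(\bm Z)\\
 \text{subject to}\quad
 &\bm\Phi=\begin{bmatrix}\bm J(\bm Q)&\bm E^T\\ \bm E&\bm Z\end{bmatrix}
 \succeq\bm0,\\
 &c_k\ge0\ \ \forall k,\qquad \tr(\bm Q)\le P.
\end{aligned}
\end{equation}
Its value is $p_{\bm U}^\star$, and $p^\star$ is the value for
$\bm U=\bm I$. The least power of a restricted design that meets all SINR
targets is denoted by $P_{\rm c}(\bm U)$. The strict communication-power
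margin is the condition $P_{\rm c}(\bm U)<P$.

The three constraints have multipliers $\bm Y$, $\bm\mu$, and $\nu$, where
\[
 \bm Y=\begin{bmatrix}\bm Y_J&\bm Y_{J\theta}\\
 \bm Y_{J\theta}^T&\bm Y_Z\end{bmatrix}
\]
is real symmetric and partitioned like $\bm\Phi$. A triple
$(\bm Y,\bm\mu,\nu)$ is \emph{admissible} if $\bm Y\succeq\bm0$,
$\bm Y_Z\preceq\bm I$, $\bm\mu\ge\bm0$, and $\nu\ge0$. Its value and slacks
are
\begin{align}
 d_0&=-\tr(\bm Y_J\bm J_{\rm prior})-2\tr(\bm Y_{J\theta}\bm E)\notag\\
 &\qquad+\textstyle\sum_k\mu_k\gamma_k\sigma_k^2-\nu P,\label{eq:d0}\\
 \bm G_i&=\nu\bm I-\mathcal J^*(\bm Y_J)-\textstyle\sum_k\mu_k\bm C_{k,i}.
 \label{eq:slack}
\end{align}
Write $\bar{\bm G}_i=\bm U^H\bm G_i\bm U$. Expanding these definitions gives
the \emph{gap identity}
\begin{equation}\label{eq:gap}
\begin{aligned}
 \tr(\bm Z)-d_0={}&\tr(\bm Y\bm\Phi)+\tr((\bm I-\bm Y_Z)\bm Z)\\
 &+\textstyle\sum_i\tr(\bar{\bm G}_i\bar{\bm Q}_i)
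  +\sum_k\mu_kc_k\\
 &+\nu(P-\tr(\bm Q)).
\end{aligned}
\end{equation}
The Lagrangian is thus
$d_0+\tr((\bm I-\bm Y_Z)\bm Z)+\sum_i\tr(\bar{\bm G}_i\bar{\bm Q}_i)$.
Minimizing it over PSD variables gives the dual problem
\begin{equation}\label{eq:dual}
 \underset{(\bm Y,\bm\mu,\nu)\ \text{admissible}}{\text{maximize}}\ d_0
 \quad\text{subject to}\ \ \bar{\bm G}_i\succeq\bm0\ \ \forall i\in\mathcal I.
\end{equation}
At a primal--dual feasible pair, every term on the right of \eqref{eq:gap} is
nonnegative. This is weak duality.

\subsection{Existence of Optimal Solutions}

Lagrange duality is used in the following form
\cite[Sec.~8.6, Thm.~1]{Luenberger69}. In finite dimensions, let $f$ and $F$
be affine, $\Omega$ convex, and $\mathcal K$ a closed convex cone with dual
cone $\mathcal K^*$. Suppose $F$ maps some point of $\Omega$ into the
interior of $\mathcal K$. If $\inf\{f(x):x\in\Omega,\ F(x)\in\mathcal K\}$ is
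finite, then it equals the attained maximum
\[
 \max_{y\in\mathcal K^*}\ \inf_{x\in\Omega}\ \{f(x)-\langle y,F(x)\rangle\}.
\]

\begin{lemma}[Attainment]\label{lem:attain}
Let Assumption~\ref{ass:regular} hold and $P_{\rm c}(\bm U)<P$. Then
\eqref{eq:primal} has a feasible point with $\tr(\bm Q)<P$ and $c_k>0$ for all
$k$. Both \eqref{eq:primal} and \eqref{eq:dual} attain the value
$p_{\bm U}^\star$.
\end{lemma}

\begin{IEEEproof}
Take a restricted design that meets the targets with power below $P$, and
multiply it by $t>1$ close to one. The power stays below $P$, and each margin
becomes $tc_k+(t-1)\gamma_k\sigma_k^2>0$. Since $\bm J(\bm Q)\succ\bm0$, a
large multiple of $\bm I$ for $\bm Z$ gives $\bm\Phi\succ\bm0$. The duality
theorem now applies, with $\Omega$ the set of PSD variables. The primal value
is attained because the BCRB is continuous on the compact set of feasible
designs.
\end{IEEEproof}

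\section{Dual Uniqueness and Strict Improvement}\label{sec:main}

\subsection{Gap Bounds and Expansion Direction}

Consider a feasible point of \eqref{eq:primal} with epigraph block
$\widehat{\bm Z}$, together with an admissible triple. As in~\cite{Source},
define
\begin{align*}
 \eta_{\bm U}&=\max_i[-\lambda_{\min}(\bar{\bm G}_i)]_+,\\
 \delta_{\rm full}&=\max_i[-\lambda_{\min}(\bm G_i)]_+,\\
 \Delta_{\rm red}&=\tr(\widehat{\bm Z})-d_0+P\eta_{\bm U},\\
 \Delta_{\rm full}&=\Delta_{\rm red}+P(\delta_{\rm full}-\eta_{\bm U}).
\end{align*}
The certificate of~\cite[Thm.~1]{Source} is included for completeness.

\begin{proposition}[Gap bounds]\label{prop:bounds}
The triple $(\bm Y,\bm\mu,\nu+\eta_{\bm U})$ is feasible for \eqref{eq:dual}
and has value $\tr(\widehat{\bm Z})-\Delta_{\rm red}$. Moreover,
\[
 0\le\tr(\widehat{\bm Z})-p_{\bm U}^\star\le\Delta_{\rm red},\qquad
 0\le\tr(\widehat{\bm Z})-p^\star\le\Delta_{\rm full}.
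\]
\end{proposition}

\begin{IEEEproof}
Raising $\nu$ by $\zeta$ adds $\zeta\bm I$ to each slack and subtracts
$P\zeta$ from $d_0$. The choice $\zeta=\eta_{\bm U}$ gives dual feasibility
for $\bm U$, and $\zeta=\delta_{\rm full}$ gives it for $\bm I$. The bounds
follow from weak duality and primal feasibility.
\end{IEEEproof}

Suppose $\delta_{\rm full}>\eta_{\bm U}$. Choose an index $i^\star$ and a unit
vector $\bm v$ with $\bm G_{i^\star}\bm v=-\delta_{\rm full}\bm v$. Then
\begin{equation}\label{eq:violation}
 \bm v^H(\bm G_{i^\star}+\eta_{\bm U}\bm I)\bm v<0.
\end{equation}
This quadratic form is nonnegative on $\range(\bm U)$, so $\bm v$ lies outside
that subspace. The expanded basis is $\bm U_+=\orth([\bm U,\bm v])$. The
algorithm of~\cite{Source} appends the normalized component of $\bm v$
orthogonal to $\range(\bm U)$, which yields the same subspace.

\subsection{Main Theorem and Proof}

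\begin{theorem}[{Uniqueness and improvement~\cite[Thm.~2]{Source}}]
\label{thm:main}
Let $K\ge1$, let Assumption~\ref{ass:regular} hold, and let
$P_{\rm c}(\bm U)<P$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:dual} has exactly one optimal triple
$(\bm Y,\bm\mu,\nu)$.
\item[(ii)] If a feasible point of \eqref{eq:primal} and an admissible triple
give $\Delta_{\rm red}=0$ and $\delta_{\rm full}>\eta_{\bm U}$, then
$p_{\bm U_+}^\star<p_{\bm U}^\star$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of (i)]
Optimal triples exist by Lemma~\ref{lem:attain}. Fix one primal optimum,
marked by stars, and put $\bm J^\star=\bm J(\bm Q^\star)\succ\bm0$. For every
optimal triple, all terms of \eqref{eq:gap} vanish at this point. Two PSD
matrices with $\tr(\bm A\bm B)=0$ have $\bm A\bm B=\bm0$, so
\begin{equation}\label{eq:comp}
 (\bm I-\bm Y_Z)\bm Z^\star=\bm0,\quad
 \bm Y\bm\Phi^\star=\bm0,\quad
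 \bar{\bm G}_k\bar{\bm Q}_k^\star=\bm0.
\end{equation}
Since $\bm Z^\star\succeq\bm E(\bm J^\star)^{-1}\bm E^T\succ\bm0$, the first
equation gives $\bm Y_Z=\bm I$. The second then gives
$\bm Y_{J\theta}^T\bm J^\star=-\bm E$ and
$\bm Y_J\bm J^\star=-\bm Y_{J\theta}\bm E$. Hence all optimal triples have the
same $\bm Y$.

With this $\bm Y$ fixed, put $\bar{\bm h}_k=\bm U^H\bm h_k$ and
\[
 \bm\Sigma_i(\bm\mu,\nu)=\nu\bm I-\bm U^H\mathcal J^*(\bm Y_J)\bm U
 +\sum_{j\ne i}\mu_j\gamma_j\bar{\bm h}_j\bar{\bm h}_j^H,
\]
where $j$ runs over users. Each $\bm\Sigma_i$ is nondecreasing in
$(\bm\mu,\nu)$ in the semidefinite order, and \eqref{eq:slack} reads
\begin{equation}\label{eq:split}
 \bar{\bm G}_s=\bm\Sigma_s,\qquad
 \bar{\bm G}_k=\bm\Sigma_k-\mu_k\bar{\bm h}_k\bar{\bm h}_k^H.
\end{equation}
Let $(\bm\mu,\nu)$ and $(\bm\mu',\nu')$ be optimal, labeled so that
$\nu\le\nu'$. Their slacks are $\bar{\bm G}_i$ and $\bar{\bm G}_i'$.

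\emph{Step 1: The multipliers are ordered.}
Let $m_k=\max\{\mu_k,\mu_k'\}$. Since $(\bm m,\nu')$ dominates both pairs,
\eqref{eq:split} shows that its $k$th slack dominates $\bar{\bm G}_k$ if
$m_k=\mu_k$, and $\bar{\bm G}_k'$ if $m_k=\mu_k'$. Its probing slack dominates
$\bar{\bm G}_s'$. Thus $(\bm m,\nu')$ is dual feasible. Its value exceeds the
optimum by $\sum_k(m_k-\mu_k')\gamma_k\sigma_k^2$, which forces
$\bm m=\bm\mu'$. Hence $\bm\mu\le\bm\mu'$.

\emph{Step 2: The slacks are ordered.}
The SINR constraint gives
$\bar{\bm h}_k^H\bar{\bm Q}_k^\star\bar{\bm h}_k\ge\gamma_k\sigma_k^2>0$, so
the matrix
\[
 \bm\Pi_k=\bm I-
 \frac{\bar{\bm Q}_k^\star\bar{\bm h}_k\bar{\bm h}_k^H}
      {\bar{\bm h}_k^H\bar{\bm Q}_k^\star\bar{\bm h}_k}
\]
is well defined. It satisfies $\bar{\bm h}_k^H\bm\Pi_k=\bm0$, and
$\bar{\bm G}_k\bm\Pi_k=\bar{\bm G}_k$ by \eqref{eq:comp}. Therefore
\begin{equation}\label{eq:projection}
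 \bar{\bm G}_k=\bm\Pi_k^H\bar{\bm G}_k\bm\Pi_k
 =\bm\Pi_k^H\bm\Sigma_k(\bm\mu,\nu)\bm\Pi_k.
\end{equation}
The same holds for the primed pair, with the same $\bm\Pi_k$. By Step~1 and
the monotonicity of $\bm\Sigma_i$, it follows that
$\bar{\bm G}_i\preceq\bar{\bm G}_i'$ for all $i\in\mathcal I$.

\emph{Step 3: Ordered optima coincide.}
Evaluate \eqref{eq:gap} for both triples at the strictly feasible point of
Lemma~\ref{lem:attain}, and subtract. Since $\bm Y$ and $d_0$ are shared,
\begin{align*}
 0={}&\textstyle\sum_i\tr\bigl((\bar{\bm G}_i'-\bar{\bm G}_i)\bar{\bm Q}_i\bigr)
 +\sum_k(\mu_k'-\mu_k)c_k\\
 &+(\nu'-\nu)(P-\tr(\bm Q)).
\end{align*}
Every term is nonnegative, while $c_k>0$ and $\tr(\bm Q)<P$. Hence
$\bm\mu'=\bm\mu$ and $\nu'=\nu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
By Proposition~\ref{prop:bounds} and $\Delta_{\rm red}=0$, the triple
$(\bm Y,\bm\mu,\nu+\eta_{\bm U})$ is the dual optimum for $\bm U$. By
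\eqref{eq:violation}, it is not dual feasible for $\bm U_+$. Since
$P_{\rm c}(\bm U_+)\le P_{\rm c}(\bm U)<P$, Lemma~\ref{lem:attain} provides a
dual feasible triple for $\bm U_+$ with value $p_{\bm U_+}^\star$. This triple
is also dual feasible for $\bm U$, and it differs from the unique optimum
there. Its value is therefore below $p_{\bm U}^\star$.
\end{IEEEproof}

\section{Discussion and Scope}\label{sec:scope}

The interference coefficients enter the proof only through their sign. Each
$\bm C_{k,i}$ with $i\ne k$ may be replaced by any negative semidefinite
matrix in \eqref{eq:margin}. The last sum in $\bm\Sigma_i$ then becomes
$-\sum_{j\ne i}\mu_j\bm U^H\bm C_{j,i}\bm U$, which is still nondecreasing in
$\bm\mu$. No other change is needed. In particular, Theorem~\ref{thm:main}
holds for receivers that cancel the probing signal, where
$\bm C_{k,s}=\bm0$. Assumption~\ref{ass:regular} and the power margin are
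then understood for the modified constraints.

The rank-one form of $\bm C_{k,k}$, used in Step~2, cannot be dropped. Take
$\bm U=\bm I_2$, $K=M=1$, and $\gamma_1=\sigma_1^2=P=1$. Replace
$\bm h_1\bm h_1^H$ by $\diag(2,1)$, and let
$\bm J(\bm Q)=(1+Q_{22})\bm I_3$. Then $P_{\rm c}=1/2<P$, and the design
$\bm Q_1=\diag(0,1)$, $\bm Q_s=\bm0$ is feasible with BCRB $1/2$. For
$\bm y=[1/2,0,0,-1]^T$, the triple $(\bm y\bm y^T,t,t+1/4)$ has $d_0=1/2$ and
slacks $\diag(1/4-t,0)$ and $\diag(1/4+3t,2t)$. It is thus optimal for every
$t\in[0,1/4]$.

The power margin, used in Step~3, is also needed for (i). Suppose
$P_{\rm c}(\bm U)=P$. Scaling makes the SINR constraints of the minimum-power
problem strict, so the duality theorem applies to that problem. It gives
$\bm\lambda\ge\bm0$ with $\sum_k\lambda_k\gamma_k\sigma_k^2=P$ and
$\bm U^H(\bm I-\sum_k\lambda_k\bm C_{k,i})\bm U\succeq\bm0$ for all $i$.
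Adding $(\bm0,\bm\lambda,1)$ to any optimal triple of \eqref{eq:dual} then
produces another one.

As in~\cite{Source}, part (ii) concerns exact solves. No lower bound on the
size of the improvement is claimed.

\section{Conclusion}\label{sec:conclusion}

A short proof was given for the dual uniqueness and strict improvement
theorem of~\cite{Source}, under information regularity and a strict
communication-power margin. The sign of the interference orders the optimal
multipliers, and the rank-one channels order their slacks. The margin leaves
room for only one optimum. A violated direction removes that optimum from the
dual feasible set, so the BCRB decreases after an exact solve.

\begin{thebibliography}{10}

\bibitem{AY24}
K.~M. Attiah and W.~Yu, ``Beamforming design for integrated sensing and
communications using uplink-downlink duality,'' arXiv:2404.13392, 2024.

\bibitem{AY25}
K.~M. Attiah and W.~Yu, ``Uplink-downlink duality for beamforming in
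integrated sensing and communications,'' arXiv:2509.13661, 2025.

\bibitem{Source}
Z.~Zhao, C.-J. Zhao, Z.~Wang, Q.~Shi, and Y.~Liu, ``Certified dynamic
subspace optimization for Bayesian ISAC design,'' arXiv:2611.16624, 2026.

\bibitem{HP10}
Y.~Huang and D.~P. Palomar, ``A dual perspective on separable semidefinite
programming with applications to optimal downlink beamforming,''
\emph{IEEE Trans. Signal Process.}, vol.~58, no.~8, pp.~4254--4271, 2010.

\bibitem{FL25}
X.~Fan and Y.-F. Liu, ``A duality-based fixed point iteration algorithm for
transmit beamforming design in ISAC systems,'' arXiv:2510.26147, 2025.

\bibitem{CV72}
R.~W. Cottle and A.~F. Veinott, Jr., ``Polyhedral sets having a least
element,'' \emph{Math. Program.}, vol.~3, pp.~238--249, 1972.

\bibitem{Yates95}
R.~D. Yates, ``A framework for uplink power control in cellular radio
systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, no.~7,
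pp.~1341--1347, 1995.

\bibitem{Anderson71}
W.~N. Anderson, Jr., ``Shorted operators,'' \emph{SIAM J. Appl. Math.},
vol.~20, no.~3, pp.~520--525, 1971.

\bibitem{Liu20}
X.~Liu, T.~Huang, N.~Shlezinger, Y.~Liu, J.~Zhou, and Y.~C. Eldar, ``Joint
transmit beamforming for multiuser MIMO communications and MIMO radar,''
\emph{IEEE Trans. Signal Process.}, vol.~68, pp.~3929--3944, 2020.

\bibitem{Luenberger69}
D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. New York, NY,
USA: Wiley, 1969.

\end{thebibliography}

\end{document}
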